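\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\calA{\mathcal{A}}
\def\calE{\mathcal{E}}
\def\calT{\mathcal{T}}
\def\calX{\mathcal{X}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\lbar}{\overline\lambda}
\newcommand{\hw}{h_{\mathrm w}}
\newcommand{\inorm}[1]{\|#1\|_{\mathrm{int}}}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Short Proof of the Value Bounds\\ for Direct Transfer $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When few trajectories are available from the environment in which a policy
will be used, offline reinforcement learning can borrow data from related
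environments. Luo, Gan and Cong (2026) do this with Direct Transfer Fitted
$Q$-Iteration (DFQI), and they bound the value loss of the resulting policy.
We give a short, self-contained proof of their bound. The original proof
profiles out the source coefficients, analyzes the remaining Lasso problem,
and reconstructs the target estimate. We replace these steps by one
coordinatewise inequality for the subgradient of the penalty, which yields all
three branches of the correction rate at once. The argument does not use the
compatibility and profile-stability assumptions of the original theorem. It
also proves the companion theorem for heterogeneous transitions, without
requiring the source sample to be at least of the order of the target sample.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A hospital or a firm that learns a decision rule from past records often has
little data on the population it cares about, and much more on similar
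populations. Fitted $Q$-iteration (FQI) learns such a rule through a sequence
of regressions \citep{Ernst2005}, so it is natural to share information
within each regression. The DFQI algorithm of \citet{LGC2026} fits one target
task and $K$ source tasks together. An $\ell_1$ penalty ties the target
coefficients to a weighted average of the source coefficients.

Their main result, Theorem~5.1, states that the learned policy loses at most
\begin{equation}
\label{eq:goal}
\frac{1}{(1-\gamma)^2}\,
O_p\Bigl(p^{-\kappa/d}+\sqrt{q/\nall}
+\bigl(\sqrt s\,\lbar\wedge\sqrt{h_\Delta\lbar}\wedge h_\Delta\bigr)
+\gamma^\Upsilon R_{\max}\Bigr)
\end{equation}
in value. The four terms account for sieve bias, pooled estimation, the
correction from source to target, and stopping after $\Upsilon$ iterations.
Their Theorem~5.2 treats tasks with different transition kernels.

Most of the original proof concerns a single joint regression. It minimizes
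out the source coefficients, and computes the Schur complement and the score
of the resulting Lasso problem. It then bounds this score in the maximum norm,
which calls for an assumption on the row sums of products of random Gram
matrices and their inverses. The three branches of the correction rate are
derived in turn, the target coefficients are reconstructed, and bounded
dimension is treated by a second argument. Finally, the errors are propagated
along arbitrary sequences of policies.

Our proof starts from a different unknown. By the optimality conditions, all
$K+1$ coefficient errors are affine functions of one vector, the subgradient
$z$ of the penalty. This vector lies in the cube $[-\lambda,\lambda]^q$. We
compare it with the point of the cube nearest to the target score. The sign
pattern of their difference gives one scalar inequality,
\eqref{eq:key} below, and summing it over coordinates bounds every error.
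Products with inverse Gram matrices are measured only in the Euclidean norm,
so eigenvalue bounds suffice. Two short steps finish the proof. A scalar tail
bound controls the untransformed scores, and the contraction property of the
Bellman operator converts regression error into value loss.

We obtain \eqref{eq:goal} in full, for every ratio of sample sizes and for
bounded or growing dimension, under weaker hypotheses. Beyond elementary
convex analysis and probability, the only outside results used are
Hoeffding's lemma and the matrix Chernoff inequality. No lemma of
\citet{LGC2026} is assumed.

Section~\ref{sec:lit} discusses earlier work and the origin of each
ingredient. Section~\ref{sec:method} fixes the model, and
Section~\ref{sec:dfqi} describes DFQI and states the deterministic bound.
Section~\ref{sec:theory} states the two theorems, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains all proofs.

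\section{Literature Review}
\label{sec:lit}

\paragraph{Offline reinforcement learning.}
The passage from regression error to policy loss in fitted value iteration was
studied by \citet{Munos2008} and \citet{Fan2020}, among others. The proof of
\citet{LGC2026} follows the latter. We use the observation, found in
\citet{Munos2008}, that bounded transition densities turn integrated errors
into uniform ones. We combine it with the performance-difference identity of
\citet{Kakade2002}. Lemma~\ref{lem:value} is a short version of these known
ideas.

\paragraph{Transfer learning and penalized regression.}
Two-step estimators with a sparse target correction were analyzed by
\citet{Bastani2021} and \citet{Li2022}, and fused penalties for several
sources by \citet{He2024,He2026}. With one source, a DFQI update is the data
enriched regression of \citet{ChenOwenShi2015} with an $\ell_1$ penalty, a
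problem they solve explicitly in the location model.

Our deterministic bound adapts a known technique. \citet{KLT2011} derive
oracle inequalities from monotonicity of the subdifferential.
\citet{Oymak2016} use monotonicity to bound the error of a proximal estimator
by the distance from the noise to a subdifferential. The capped norm $\Psi$
below is the square root of an ideal risk in the sense of \citet{Donoho1994}.
What we add is a form of this argument for the joint problem, with unequal
designs and sample sizes, that gives the pooled rate directly.

\paragraph{Transfer learning for reinforcement learning.}
\citet{ChenChenJing} introduced a two-step transfer version of FQI, together
with a sieve analysis that separates approximation, pooled estimation and
correction. The closest work is \citet{LGC2026}, which contains the only
earlier proof of \eqref{eq:goal} that we know. The algorithm, the rates and the
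reference coefficients \eqref{eq:ref} are taken from that paper. It also
records the optimality conditions \eqref{eq:kkt}, and uses them to bound the
source errors once the target error is known. Our routine estimates for the
Gram matrices, the sieve remainder and the noise tails are essentially theirs,
as is the recursion used for heterogeneous transitions. We prove all of these
again.

\section{Methodology}
\label{sec:method}

\subsection{Statistical Formulation}

Task $0$ is the target and tasks $1,\dots,K$ are the sources. They are Markov
decision processes with a common state space $\calX\subseteq\R^d$, action set
$\calA=\{1,\dots,m\}$ and discount factor $\gamma\in[0,1)$. Task $k$ has mean
reward $r^{(k)}$, transition density $\rho^{(k)}$ and Bellman operator
\[
(\calT^{(k)}Q)(x,a)=r^{(k)}(x,a)
+\gamma\int_\calX\max_{a'}Q(x',a')\,\rho^{(k)}(x'\mid x,a)\,dx'.
\]
The optimal target function $Q^*$ is the bounded fixed point of $\calT^{(0)}$,
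and $V^*=\max_aQ^*(\cdot,a)$. Let $v^\pi$ be the expected discounted target
reward of a policy $\pi$ when the initial state has density $\nu$. An optimal
policy has value $v^*=\int V^*(x)\nu(x)\,dx$.

\subsection{Target and Source Data}

Each task supplies independent trajectories of $T$ transitions
$(X_t,A_t,R_t,X_{t+1})$. The trajectories of each task are divided evenly among
$\Upsilon$ blocks. The division does not depend on the observations, and we
regard it as fixed. Each block holds $n_k$ transitions from task $k$. Put
\[
n_s=\sum_{k=1}^Kn_k,\qquad \nall=n_0+n_s,\qquad
w_k=\frac{n_k}{n_s},\qquad \omega=\frac{n_s}{\nall}\in(0,1).
\]
Sums that involve $w_k$ run over $k=1,\dots,K$. Unmarked vector norms and
distances are Euclidean.

\section{Direct $Q$-Learning for Data Transfer}
\label{sec:dfqi}

\subsection{The Sieve Implementation of DFQI}

Let $\phi(x)\in\R^p$ be a vector of basis functions and let $q=mp$. The feature
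$\xi(x,a)\in\R^q$ has $\phi(x)$ in its $a$th block and zeros elsewhere. The
iterates are $\widehat Q_\tau^{(k)}=\xi^\top\widehat\beta_\tau^{(k)}$ for
$0\le\tau\le\Upsilon$, and
$\widehat V_\tau^{(k)}=\max_a\widehat Q_\tau^{(k)}(\cdot,a)$.

Iteration $\tau\ge1$ uses block $\tau$. For task $k$, let $Z_k$ be the matrix
with rows $\xi(X_t,A_t)^\top$, and let $y_k$ be the vector with entries
$R_t+\gamma\widehat V_{\tau-1}^{(k)}(X_{t+1})$. The new coefficients
$(\widehat\beta_\tau^{(k)})_{k=0}^K$ minimize
\begin{equation}
\label{eq:update}
\frac{\|y_0-Z_0\beta^{(0)}\|^2}{2n_0}
+\mu\sum_kw_k\frac{\|y_k-Z_k\beta^{(k)}\|^2}{2n_k}
+\lambda\Bigl\|\beta^{(0)}-\sum_kw_k\beta^{(k)}\Bigr\|_1 .
\end{equation}
The output $\widehat\pi$ is greedy for $\widehat Q_\Upsilon^{(0)}$. The tuning
is that of \citet{LGC2026}, who write $\lambda_\Delta$ and $\lbar_\Delta$ for
our $\lambda$ and $\lbar$:
\begin{equation}
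\label{eq:tuning}
\mu=\frac{n_s}{n_0},\qquad
\lambda=c_\Delta\sqrt{\frac{\omega\log q}{n_0}},\qquad
\lbar=\frac\lambda\omega .
\end{equation}

\subsection{A Deterministic Bound for the Joint Update}

For $\delta\in\R^q$ and $s,h\ge0$, define
\[
\Psi(\delta)=\Bigl\{\sum_{j=1}^q(|\delta_j|\wedge\lbar)^2\Bigr\}^{1/2},
\qquad
\Delta_{s,h}=\sqrt s\,\lbar\wedge\sqrt{h\lbar}\wedge h .
\]
The $j$th summand is at most each of $\lbar^2\mathbf 1(\delta_j\ne0)$,
$\lbar|\delta_j|$ and $\delta_j^2$. Hence
\begin{equation}
\label{eq:branches}
\Psi(\delta)\le\Delta_{s,h}
\qquad\text{whenever }\|\delta\|_0\le s\text{ and }\|\delta\|_1\le h .
\end{equation}

\begin{proposition}[Error of the joint update]
\label{prop}
Suppose each $S_k=Z_k^\top Z_k/n_k$ has its eigenvalues in $[1/L,L]$, and let
$(\widehat\beta^{(k)})$ minimize \eqref{eq:update} with $\mu=n_s/n_0$. For
arbitrary vectors $\beta^{(0)},\dots,\beta^{(K)}$, set
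\[
u_k=\widehat\beta^{(k)}-\beta^{(k)},\qquad
g_k=\frac{Z_k^\top(y_k-Z_k\beta^{(k)})}{n_k},\qquad
\delta=\beta^{(0)}-\sum_kw_k\beta^{(k)},
\]
and
\begin{equation}
\label{eq:eps}
\varepsilon=\dist\bigl(g_0,[-\lambda,\lambda]^q\bigr)
+\sum_{k=0}^K\frac{n_k}{\nall}\|g_k\| .
\end{equation}
Then
\[
\|u_0\|+\omega\sum_kw_k\|u_k\|
\le L^3\bigl\{3\varepsilon+10\,\omega\Psi(\delta)\bigr\}.
\]
\end{proposition}

Formula \eqref{eq:eps} shows where the pooled rate comes from. The target
score counts in full only to the extent that it leaves the cube. Otherwise,
each score is weighted by its task's share of the data.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Common Regularity Conditions}

We list only what the proofs use. Write $a_p=p^{-\kappa/d}$, where $\kappa>0$
is the smoothness index.

\begin{assumption}[Data]
\label{as:data}
\leavevmode
\begin{enumerate}
\item The blocks and the collection of initial functions are mutually
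independent.
\item Consider a trajectory of task $k$, and condition on its history up to and
including $(X_t,A_t)$. Then $X_{t+1}$ has density
$\rho^{(k)}(\cdot\mid X_t,A_t)$, and $\eta_t=R_t-r^{(k)}(X_t,A_t)$ satisfies
$\E e^{u\eta_t}\le e^{\sigma_\eta^2u^2/2}$ for all $u\in\R$.
\item The state space has finite volume $|\calX|$. Moreover
$|r^{(k)}|\le R_{\max}$, $\nu\le C_*$ and $\rho^{(0)}\le C_*$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Sieve]
\label{as:sieve}
For every task $k$, the following hold.
\begin{enumerate}
\item A vector $\beta_r^{(k)}$ and an integrable map
$\beta_\rho^{(k)}:\calX\to\R^q$ satisfy, for all $x,a,x'$,
\[
|r^{(k)}(x,a)-\xi(x,a)^\top\beta_r^{(k)}|\vee
|\rho^{(k)}(x'\mid x,a)-\xi(x,a)^\top\beta_\rho^{(k)}(x')|
\le C_{\mathrm{app}}a_p .
\]
\item For each trajectory, the eigenvalues of
$T^{-1}\E\sum_{t<T}\xi(X_t,A_t)\xi(X_t,A_t)^\top$ lie in
$[1/c_\Sigma,c_\Sigma]$. Also $\|\xi(x,a)\|^2\le C_\xi p$ for all $x,a$.
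\item The largest eigenvalue of $\int_\calX\phi\phi^\top dx$ is at most $C_\phi$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Asymptotic regime]
\label{as:regime}
The numbers $K$ and $\Upsilon$ are fixed, and
$qT\log(q\vee2)/\min_kn_k\to0$. For a constant $B$, we have
$\max_{k,\tau}\|\widehat Q_\tau^{(k)}\|_\infty\le B$ with probability tending
to one. Also $\|\widehat Q_0^{(0)}\|_\infty\le R_{\max}/(1-\gamma)$. The tuning
is \eqref{eq:tuning}, with $c_\Delta^2\ge16c_\Sigma(\sigma_\eta^2+B^2)$.
\end{assumption}

These conditions follow from the hypotheses of either theorem of
\citet{LGC2026}. Their Assumption~5.1 gives
Assumption~\ref{as:data}(i)--(ii). Its two-sided bound on the initial density
gives $|\calX|<\infty$ and the bound on $\nu$. Their Assumption~5.2 bounds the
rewards, and places the rewards and transition densities in a bounded H\"older
ball that the sieve approximates uniformly. This gives the rest of
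Assumption~\ref{as:data}(iii), and Assumption~\ref{as:sieve}(i) with their
choice of coefficients. Assumption~\ref{as:sieve}(ii) is their
Assumption~5.2(ii). Assumption~\ref{as:sieve}(iii) is among the spline and
wavelet properties that they require, following \citet{Shi2022}.
Assumption~\ref{as:regime} is contained in their theorem statements, with an
explicit threshold for their sufficiently large $c_\Delta$.

At iteration $\tau$ we apply Proposition~\ref{prop} with the reference
coefficients
\begin{equation}
\label{eq:ref}
\beta_\tau^{(k)}=\beta_r^{(k)}
+\gamma\int_\calX\widehat V_{\tau-1}^{(k)}(x')\beta_\rho^{(k)}(x')\,dx' .
\end{equation}
Denote the resulting $\delta$ and $\varepsilon$ by $\delta_\tau$ and
$\varepsilon_\tau$, and put $\varepsilon_*=\max_\tau\varepsilon_\tau$. As in
the original paper, $s$ is an upper bound on $\max_\tau\|\delta_\tau\|_0$ and
$h_\Delta=\max_\tau\|\delta_\tau\|_1$. For a positive random rate $U_n$, the
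notation $W_n=O_p(U_n)$ means that $W_n/U_n$ is bounded in probability.

Set $L=2c_\Sigma$. Let $\calE$ be the event that all iterates are bounded by
$B$ and that, at every iteration, all the $S_k$ have their eigenvalues in
$[1/L,L]$.

\begin{lemma}[Gram and score bounds]
\label{lem:score}
Under Assumptions~\ref{as:data}--\ref{as:regime}, $\P(\calE)\to1$ and
$\varepsilon_*=O_p(a_p+\sqrt{q/\nall})$.
\end{lemma}

\subsection{Transition-Homogeneous Tasks}

The first theorem contains Theorem~5.1 of \citet{LGC2026}. That theorem assumes
a common transition kernel, but the proof below does not need one.

\begin{theorem}[Policy value loss]
\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:regime},
\[
v^*-v^{\widehat\pi}=\frac1{(1-\gamma)^2}\,
O_p\Bigl(p^{-\kappa/d}+\sqrt{q/\nall}
+\omega\max_\tau\Psi(\delta_\tau)+\gamma^\Upsilon R_{\max}\Bigr).
\]
The third term is at most $\Delta_{s,h_\Delta}$, so \eqref{eq:goal} holds.
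\end{theorem}

The compatibility and profile-stability conditions, Assumption~5.3(ii)--(iii)
of \citet{LGC2026}, are absent. The first already follows from a curvature
bound in their proof. The second is used there to bound the profiled score,
and eigenvalue bounds alone do not imply it. For $K=1$ and $\mu=1$, it requires
bounded absolute row sums of $S_0(S_0+S_1)^{-1}$. Take $S_0=I+U/2$ and
$S_1=I-U/2$, where $U$ is a symmetric Hadamard matrix divided by $\sqrt q$. The
row sums are then of order $\sqrt q$, whereas Proposition~\ref{prop} applies
with $L=2$.

\subsection{Transition-Heterogeneous Tasks}

Theorem~5.2 of \citet{LGC2026} replaces the random quantity $h_\Delta$ by a
discrepancy between the tasks themselves,
\[
\hw=\sum_kw_k\Bigl\{\|\beta_r^{(k)}-\beta_r^{(0)}\|_1
+\int_\calX\|\beta_\rho^{(k)}(x')-\beta_\rho^{(0)}(x')\|_1\,dx'\Bigr\}.
\]
It assumes that, for a constant $C_\rho$,
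\begin{equation}
\label{eq:stab}
\Bigl\|\int_\calX f(x')\beta_\rho^{(0)}(x')\,dx'\Bigr\|_1
\le C_\rho\int_\calX|f(x')|\,dx'
\qquad\text{for all }f\in L_1(\calX).
\end{equation}

\begin{theorem}[Policy value loss under heterogeneous transitions]
\label{thm:het}
Suppose that Assumptions~\ref{as:data}--\ref{as:regime} and \eqref{eq:stab}
hold, and that all tasks start from the same coefficients. Then
\[
v^*-v^{\widehat\pi}=\frac1{(1-\gamma)^2}\,
O_p\Bigl(p^{-\kappa/d}+\sqrt{q/\nall}
+\omega\Delta_{s,\hw}+\gamma^\Upsilon R_{\max}\Bigr).
\]
\end{theorem}

Since $\omega<1$, this contains their Theorem~5.2. Their condition
$n_s\gtrsim n_0$ is not needed, because Proposition~\ref{prop} weights the
source errors and the correction by the same factor $\omega$.

\section{Conclusion}
\label{sec:conclusion}

The value bounds for DFQI follow from a sign condition on the subgradient of
the penalty, standard concentration, and Bellman contraction. Working with the
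subgradient removes the profiling step and the assumption that supported it.
Like the original analysis, ours relies on sample splitting, a fixed number of
iterations, and the hypothesis that the iterates stay bounded.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Theoretical Results}
\label{app}

The symbol $\lesssim$ hides factors that depend only on $K$, $\Upsilon$,
$|\calX|$ and the named constants in the assumptions. Given these, the factors
do not depend on $\gamma$, $T$, $q$ or the sample sizes.

\subsection{Proof of Proposition~\ref{prop}}

Let $\widehat\delta=\widehat\beta^{(0)}-\sum_kw_k\widehat\beta^{(k)}$. The
optimality conditions for \eqref{eq:update} give a vector
$z\in[-\lambda,\lambda]^q$, with
$z_j=\lambda\operatorname{sign}(\widehat\delta_j)$ whenever
$\widehat\delta_j\ne0$, such that
\begin{equation}
\label{eq:kkt}
S_0u_0=g_0-z,\qquad S_ku_k=g_k+z/\mu\quad(k\ge1).
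\end{equation}
Let $\bar g$ be the point of $[-\lambda,\lambda]^q$ nearest to $g_0$, and put
$\alpha=\bar g-z$. Since $\omega/\mu=1-\omega$, we can write \eqref{eq:kkt} as
\begin{equation}
\label{eq:affine}
u_0=S_0^{-1}(b_0+\alpha),\qquad
\omega u_k=S_k^{-1}\{b_k-(1-\omega)\alpha\},
\end{equation}
where $b_0=g_0-\bar g$ and $b_k=\omega g_k+(1-\omega)\bar g$. Now
$\|\bar g\|\le\|g_0\|$, $\omega w_k=n_k/\nall$ and $1-\omega=n_0/\nall$. Hence
$\|b_0\|+\sum_kw_k\|b_k\|\le\varepsilon$, and so
\begin{equation}
\label{eq:reduce}
\|u_0\|+\omega\sum_kw_k\|u_k\|\le L(\varepsilon+2\|\alpha\|).
\end{equation}

It remains to bound $\alpha$. Put
$D=\omega(\widehat\delta-\delta)=\omega u_0-\sum_kw_k\,\omega u_k$. By
\eqref{eq:affine},
\begin{equation}
\label{eq:M}
\|D-M\alpha\|\le L\varepsilon,\qquad\text{where}\quad
M=\omega S_0^{-1}+(1-\omega)\sum_kw_kS_k^{-1}.
\end{equation}
The matrix $M$ is a convex combination of the $S_k^{-1}$, so its eigenvalues lie
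in $[1/L,L]$.

Because $|\bar g_j|\le\lambda$, the sign condition on $z$ gives
$\alpha_j\widehat\delta_j\le0$. Therefore
$\alpha_jD_j\le\omega|\delta_j||\alpha_j|$. We also have
$|\alpha_j|\le2\lambda$, so $\alpha_jD_j\le2\omega\lbar|D_j|$. Together these
give
\begin{equation}
\label{eq:key}
\alpha_jD_j\le\omega\,(|\delta_j|\wedge\lbar)\,(|\alpha_j|+2|D_j|).
\end{equation}
Suppose $\|\alpha\|>\varepsilon$. Then $\|D\|\le2L\|\alpha\|$ by \eqref{eq:M}.
Using \eqref{eq:M} on the left, and \eqref{eq:key} with Cauchy--Schwarz on the
right, we get
\[
L^{-1}\|\alpha\|^2-L\varepsilon\|\alpha\|
\le\alpha^\top D\le5L\,\omega\Psi(\delta)\|\alpha\| .
\]
Thus $\|\alpha\|\le L^2\{\varepsilon+5\omega\Psi(\delta)\}$. Since $L\ge1$, this
also holds when $\|\alpha\|\le\varepsilon$. Substituting it in
\eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Since $K$ and $\Upsilon$ are fixed, it suffices to treat one iteration $\tau$.

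\medskip
\noindent\textbf{Step 1: Gram matrices.}
We use the following case of the matrix Chernoff inequality
\citep[Theorem~1.1, with deviations $1/2$ and $1$]{Tropp2012}. Let $W_i$ be
independent positive semidefinite $q\times q$ matrices with operator norm at
most $R$. If the eigenvalues of $\E\sum_iW_i$ lie in $[a,b]$, then those of
$\sum_iW_i$ lie in $[a/2,2b]$, except with probability at most $2qe^{-a/(8R)}$.

Take $W_i$ to be the contribution of trajectory $i$ to $S_k$. Then
$R=C_\xi pT/n_k$ and $[a,b]=[1/c_\Sigma,c_\Sigma]$. The failure probability
tends to zero by Assumption~\ref{as:regime}, and so $\P(\calE)\to1$.

\medskip
\noindent\textbf{Step 2: Removing the sieve bias.}
On $\calE$, Assumption~\ref{as:sieve}(i) and \eqref{eq:ref} give
\begin{equation}
\label{eq:bias}
\|\calT^{(k)}\widehat Q_{\tau-1}^{(k)}-\xi^\top\beta_\tau^{(k)}\|_\infty
\le C_{\mathrm{app}}(1+B|\calX|)\,a_p .
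\end{equation}
Let $\zeta_k=Z_k^\top e/n_k$, where the vector $e$ has entries
\[
e_t=R_t+\gamma\widehat V_{\tau-1}^{(k)}(X_{t+1})
-(\calT^{(k)}\widehat Q_{\tau-1}^{(k)})(X_t,A_t).
\]
On $\calE$ we have $\|Z_k\|_{\mathrm{op}}\le\sqrt{Ln_k}$, so \eqref{eq:bias}
gives $\|g_k-\zeta_k\|\lesssim a_p$. Splitting
$\zeta_0=\omega\zeta_0+(n_0/\nall)\zeta_0$ and using $\lambda=\omega\lbar$, we
obtain, on $\calE$,
\begin{equation}
\label{eq:epsbound}
\varepsilon_\tau\lesssim a_p+\dist\bigl(\zeta_0,[-\lbar,\lbar]^q\bigr)
+\sum_{k=0}^K\frac{n_k}{\nall}\|\zeta_k\| .
\end{equation}

\medskip
\noindent\textbf{Step 3: One tail bound.}
Condition on $\widehat Q_{\tau-1}^{(k)}$, which is independent of block $\tau$.
We may suppose it is bounded by $B$, since otherwise $\calE$ fails. Given the
history of its trajectory, $e_t$ is then the sum of $\eta_t$ and a term
$W-\E W$ with $|W|\le B$. Hoeffding's lemma \citep{Hoeffding1963} states that
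$\E e^{u(W-\E W)}\le e^{B^2u^2/2}$. By Cauchy--Schwarz, the conditional mean of
$\exp(ue_t)$ is therefore at most $\exp(\sigma^2u^2)$, where
$\sigma^2=\sigma_\eta^2+B^2$.

Apply this with $u\xi_j(X_t,A_t)$ in place of $u$, successively along each
trajectory, and multiply over the independent trajectories. The result is
\[
\E\exp\bigl\{un_k\zeta_{k,j}-\sigma^2u^2n_k(S_k)_{jj}\bigr\}\le1 .
\]
On $\calE$ we have $(S_k)_{jj}\le L$. For $\ell>0$, Markov's inequality with
$u=\pm\ell/(2L\sigma^2)$ gives
\begin{equation}
\label{eq:tail}
\P(|\zeta_{k,j}|>\ell,\ \calE)\le2\exp(-n_k\ell^2/C_1),
\qquad C_1=4L\sigma^2 .
\end{equation}

This controls both random terms in \eqref{eq:epsbound}. Integrating
\eqref{eq:tail} gives $\E[\mathbf 1_\calE\|\zeta_k\|^2]\le2C_1q/n_k$, so the sum
over $k$ is $O_p(\sqrt{q/\nall})$. If the distance term exceeds $a_p$, then some
$|\zeta_{0,j}|$ exceeds $\lbar+a_p/\sqrt q$. Since
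$n_0\lbar^2\ge c_\Delta^2\log q\ge2C_1\log q$ and $a_p\ge q^{-\kappa/d}$, a union
bound shows that this happens on $\calE$ with probability at most
\[
\frac2q\,\exp\bigl(-n_0\,q^{-1-2\kappa/d}/C_1\bigr).
\]
This tends to zero uniformly in $q$. Indeed, for any $q_0$ it is at most
$2/q_0$ when $q\ge q_0$, and it tends to zero for each $q<q_0$ because
$n_0\to\infty$. \qed

\subsection{Proof of the Main Theorem}

Write $\inorm f=\int_\calX\max_a|f(x,a)|\,dx$. For $u\in\R^q$,
Cauchy--Schwarz and Assumption~\ref{as:sieve}(iii) give
\begin{equation}
\label{eq:int}
\inorm{\xi^\top u}^2\le|\calX|\sum_a\int_\calX\{\xi(x,a)^\top u\}^2dx
\le|\calX|\,C_\phi\|u\|^2 .
\end{equation}

\begin{lemma}[From Bellman residuals to value loss]
\label{lem:value}
Suppose Assumption~\ref{as:data}(iii) holds, and write $\calT=\calT^{(0)}$. Let
$Q_0,\dots,Q_\Upsilon$ be bounded functions with
$\|Q_0\|_\infty\le R_{\max}/(1-\gamma)$ and
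$\inorm{Q_\tau-\calT Q_{\tau-1}}\le\theta$ for $1\le\tau\le\Upsilon$. If $\pi$ is
greedy for $Q_\Upsilon$, then
\[
v^*-v^\pi\le\frac{2C_*\theta+4\gamma^\Upsilon R_{\max}}{(1-\gamma)^2}.
\]
\end{lemma}

\begin{proof}
Since $\rho^{(0)}$ is a density bounded by $C_*$,
\[
\|\calT Q-\calT Q'\|_\infty
\le\gamma\min\bigl\{\|Q-Q'\|_\infty,\ C_*\inorm{Q-Q'}\bigr\}.
\]
Put $f_\tau=\calT Q_{\tau-1}$. Then
$\|f_1-Q^*\|_\infty\le2\gamma R_{\max}/(1-\gamma)$, and
\[
\|f_{\tau+1}-Q^*\|_\infty
\le\|\calT Q_\tau-\calT f_\tau\|_\infty+\|\calT f_\tau-\calT Q^*\|_\infty
\le\gamma C_*\theta+\gamma\|f_\tau-Q^*\|_\infty .
\]
Hence $\|f_\Upsilon-Q^*\|_\infty\le
(\gamma C_*\theta+2\gamma^\Upsilon R_{\max})/(1-\gamma)$.

Now run $\pi$ in the target task from $X_0\sim\nu$. Every $X_t$ has a density
bounded by $C_*$. As $\pi$ is greedy,
\begin{align*}
\E[V^*(X_t)-Q^*(X_t,A_t)]
&\le2\,\E\max_a|Q_\Upsilon-Q^*|(X_t,a)\\
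&\le2C_*\theta+2\|f_\Upsilon-Q^*\|_\infty
\le\frac{2C_*\theta+4\gamma^\Upsilon R_{\max}}{1-\gamma}.
\end{align*}
The left side equals $\E[V^*(X_t)-\gamma V^*(X_{t+1})-r^{(0)}(X_t,A_t)]$.
Multiplied by $\gamma^t$ and summed over $t\ge0$, it telescopes to $v^*-v^\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\calE$, \eqref{eq:bias}, \eqref{eq:int} and Proposition~\ref{prop} give
\[
\inorm{\widehat Q_\tau^{(0)}-\calT^{(0)}\widehat Q_{\tau-1}^{(0)}}
\lesssim a_p+\|\widehat\beta_\tau^{(0)}-\beta_\tau^{(0)}\|
\lesssim a_p+\varepsilon_*+\omega\Psi(\delta_\tau).
\]
Lemma~\ref{lem:value} then shows that, on $\calE$,
\begin{equation}
\label{eq:final}
(1-\gamma)^2(v^*-v^{\widehat\pi})
\lesssim a_p+\varepsilon_*+\omega\max_\tau\Psi(\delta_\tau)
+\gamma^\Upsilon R_{\max}.
\end{equation}
The first claim now follows from Lemma~\ref{lem:score}, and the second from
\eqref{eq:branches}.
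\end{proof}

\subsection{Proof of Theorem~\ref{thm:het}}

Work on $\calE$, and put
$H_\tau=\omega\sum_kw_k\|\beta_\tau^{(k)}-\beta_\tau^{(0)}\|_1$. Then
\begin{equation}
\label{eq:H}
\omega\Psi(\delta_\tau)\le\omega\|\delta_\tau\|_1\le H_\tau .
\end{equation}
By \eqref{eq:ref},
\[
\beta_{\tau+1}^{(k)}-\beta_{\tau+1}^{(0)}
=\beta_r^{(k)}-\beta_r^{(0)}
+\gamma\int\widehat V_\tau^{(k)}\bigl(\beta_\rho^{(k)}-\beta_\rho^{(0)}\bigr)
+\gamma\int\bigl(\widehat V_\tau^{(k)}-\widehat V_\tau^{(0)}\bigr)\beta_\rho^{(0)}.
\]
Here $|\widehat V_\tau^{(k)}|\le B$ and
$\int|\widehat V_\tau^{(k)}-\widehat V_\tau^{(0)}|
\le\inorm{\widehat Q_\tau^{(k)}-\widehat Q_\tau^{(0)}}$. So \eqref{eq:stab} and
\eqref{eq:int} give
\[
H_{\tau+1}\lesssim\omega\hw
+\omega\sum_kw_k\|\widehat\beta_\tau^{(k)}-\widehat\beta_\tau^{(0)}\| .
\]
For $\tau=0$ the last term vanishes. For $\tau\ge1$ it is at most
$H_\tau+\|u_0\|+\omega\sum_kw_k\|u_k\|$, which is
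$\lesssim H_\tau+\varepsilon_*$ by Proposition~\ref{prop} and \eqref{eq:H}.
Since $\Upsilon$ is fixed, induction gives a constant $C\ge1$ such that
$H_\tau\le C\max\{\omega\hw,\varepsilon_*\}$ for all $\tau$.

If $\varepsilon_*\ge\omega\hw$, then \eqref{eq:H} gives
$\omega\Psi(\delta_\tau)\le C\varepsilon_*$. Otherwise it gives
$\|\delta_\tau\|_1\le C\hw$, and then $\Psi(\delta_\tau)\le C\Delta_{s,\hw}$ by
\eqref{eq:branches}. In both cases
$\omega\Psi(\delta_\tau)\le C(\varepsilon_*+\omega\Delta_{s,\hw})$. Insert this
in \eqref{eq:final} and apply Lemma~\ref{lem:score}. \qed

\end{document}
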